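\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\allowdisplaybreaks

\title{Asymptotic expansion of bootstrap coverage\\ beyond the range of Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koike expanded the coverage probability of the wild bootstrap for the largest coordinate of a sum of $n$ independent vectors in $\R^d$. His remainder is at least of order $\log^3(dn)(\log n)/n$, so the expansion is confined to the range $\log d\ll n^{1/3}$ of Gaussian approximation. We show that, for third-moment matching weights, the second-order theory is governed by $\log^2(dn)/n$. When the correction term is computed under an explicit non-Gaussian law, the remainder has this order up to a factor $(\log n)\{\log\log(dn)\}^2$, and the expansion holds for $\log(dn)\le\sqrt n/\log^3n$. An example with exact asymptotics shows that the order $(\log d)^2/n$ cannot be improved. The coverage error of the double wild bootstrap obeys the same upper bound. Like Koike, we assume the existence of Stein kernels, but this is unnecessary once $\log d\ge n^{1/3+\kappa}$ for some $\kappa>0$.
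\end{abstract}

\section{Introduction}

Consider independent centered random vectors $X_1,\dots,X_n$ in $\R^d$ with sample mean $\bar X$, and i.i.d.\ weights $w_1,\dots,w_n$ independent of them. Put
\[
S_n:=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad S_n^*:=\frac1{\sqrt n}\sum_{i=1}^nw_i(X_i-\bar X),
\]
and let $T_n$ and $T_n^*$ be the largest coordinates of these two vectors. The wild bootstrap compares $T_n$ with $\hat c_{1-\alpha}$, the $(1-\alpha)$-quantile of $T_n^*$ given the data. We study the second-order behavior of $P(T_n\ge\hat c_{1-\alpha})$ when $d$ may be much larger than $n$. Throughout,
\[
L:=\log(dn),\qquad\Sigma:=\Cov[S_n],\qquad Z\sim N(0,\Sigma),
\]
and $\sigma_*^2>0$ is the smallest eigenvalue of $\Sigma$.

The first-order theory began with Chernozhukov, Chetverikov and Kato \cite{CCK13} and was sharpened in \cite{DZ20,FK21,CCKK22,CCK23}, among other works. For bounded data, the error of Gaussian approximation is now known to be $O(\sqrt{\log^3d/n})$ for every correlation matrix \cite{CCKK26}; see also \cite{LM26}. Skewed data attain this rate. Gaussian approximation extends to $\log d=o(\sqrt n)$ if the third moments vanish and the covariance is suitably non-degenerate \cite{Das26,Gap26}.

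The second-order theory is due to Koike \cite{Ko}. Suppose that the data and the weights have Stein kernels and that $\E[w_1^3]=1$. His main result \cite[Theorem 2.3]{Ko} then reads
\begin{equation}\label{koike}
P(T_n\ge\hat c_{1-\alpha})=\alpha-r_n^G(\alpha)+O\Big(\frac{\varsigma_d^3}{\sigma_*^3}\,\frac{L^3}{n}\log n\Big),
\end{equation}
where $r_n^G(\alpha)$ is built from the third moments of the data and the law of $Z$, and $\varsigma_d^2=\Var[\max_jZ_j]\log d$. The ratio $\varsigma_d/\sigma_*$ is bounded below and can be of order $\sqrt{\log d}$. Thus \eqref{koike} needs $\log d\ll n^{1/3}$ at best and $\log d\ll n^{2/9}$ at worst. Subsequent work treats the $k$-th largest coordinate \cite{SF26}, self-normalized sums \cite{Das26}, and expansions of any order for weakly dependent coordinates and polynomial $d$ \cite{JP27}. Adding terms to an Edgeworth expansion does not enlarge the admissible range of $d$, because the successive terms have the size of powers of $\sqrt{\log^3d/n}$; see \cite[Proposition 2.10]{Das26}.

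In this paper we expand around a non-Gaussian law that carries the full skewness of $S_n$. With $r_n(\alpha)$ denoting Koike's correction computed under this law, we prove
\begin{equation}\label{ours}
P(T_n\ge\hat c_{1-\alpha})=\alpha-r_n(\alpha)+O(\Delta_n),\qquad\Delta_n:=\frac{L^2}{n}(\log n)(\log L)^2,
\end{equation}
whenever $L\le\sqrt n/\log^3n$. Up to the factor $(\log L)^2$, this saves a full power of $L$, and it removes $\varsigma_d$. The correction is $O(L/\sqrt n)$, and a remainder of order $L^2/n$ is unavoidable. For example, if $\log d=n^{2/5}$, then \eqref{koike} gives no information, whereas the remainder in \eqref{ours} is $O(n^{-1/5}\log^3n)$, with the optimal power of $n$. We also improve the remainder in \eqref{koike} itself, and we bound the coverage error of the double wild bootstrap by $O(\Delta_n)$.

The main difficulty is to bound derivatives of a smoothed version of $x\mapsto P(S_n\le x)$ when $S_n$ is far from Gaussian. We show that they satisfy bounds of the same form as the Gaussian ones in \cite{AHT98,FK21}. The proof combines Nazarov's use of disjoint normal cones \cite{Na03} with an approximate integration by parts, which is repeated on independent groups of observations. A second ingredient bounds the derivatives of the reference distribution function by the density of its maximum. This is what eliminates $\varsigma_d$.

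Several other ideas are borrowed. Matching three moments by a variable with a Gaussian component goes back to \cite{DZ20,Zh20}; see also \cite{CCKK22}. The form of the correction term, and the device of absorbing the linear part of $\hat c_{1-\alpha}$ into the summands, come from \cite{Ko}, which follows \cite[Section 3.5]{Ha92}. Our smoothing is a variant of the smooth maximum of \cite{CCK13} and the random thresholds of \cite{CCKK26}. Integrating Gibbs weights by parts is standard in the theory of spin glasses \cite{Ta11}.

Section \ref{sec:main} states the results, and Sections \ref{sec:pf1} and \ref{sec:pf2} prove them. The appendix collects technical tools.

\paragraph{Notation}
Inequalities between vectors are coordinatewise, $x^\vee=\max_jx_j$, $|x|$ is the Euclidean norm and $\one=(1,\dots,1)^\top$. For arrays, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute entries, and $\ip{\cdot,\cdot}$ is contraction over the indices of the first argument. The array of $r$-th partial derivatives of $g$ is $\nabla^rg$, and $\partial_a=a\cdot\nabla$ for a vector $a$. The class $C_b^r$ consists of the $C^r$ functions that are bounded together with their derivatives. We write $\phi,\Phi$ for the standard normal density and distribution function, $\|\xi\|_{\psi_a}=\inf\{t>0:\E\exp(|\xi/t|^a)\le2\}$ and $\Sigma_i=\E[X_i^{\otimes2}]$. Probability given the data is denoted by $P^*$.

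\section{Main results}\label{sec:main}

\begin{definition}[Stein kernel]
A matrix-valued function $\tau$ is a \emph{Stein kernel} for a centered random vector $\xi$ if $\tau(\xi)$ is integrable and $\E[\xi_jg(\xi)]=\sum_k\E[\tau_{jk}(\xi)\partial_kg(\xi)]$ for all $j$ and all $g\in C^1_b$.
\end{definition}

This is the usual definition. The one in \cite{Ko} tests only gradient fields and is formally weaker, but all examples given there satisfy the present one \cite[Remark 2.1]{Ko}. They include log-concave laws and Gaussian copula models.

Fix $\lambda,b_w,\kappa>0$ and $\eps\in(0,1/2)$. We work under the following conditions.
\begin{itemize}
\item[(A1)] $\max_{i,j}\|X_{ij}\|_{\psi_1}\le b$ for some $b\le\lambda\sigma_*$.
\item[(A2)] $|w_1|\le b_w$, $\E[w_1]=0$ and $\E[w_1^2]=\E[w_1^3]=1$.
\item[(A3)] $L\le\sqrt n/\log^3n$.
\item[(A4)] If $L<n^{1/3+\kappa}$, then each $X_i$ has a Stein kernel $\tau_i$ with $\max_{j,k}\|\tau_{i,jk}(X_i)\|_{\psi_{1/2}}\le b^2$, and $w_1$ has a Stein kernel bounded by $b_w^2$.
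\end{itemize}
The theorems and corollaries below hold for $n\ge n_0$. The constants $n_0$ and $C$ depend only on $\lambda,b_w,\kappa$ and $\eps$.

\subsection{A non-Gaussian reference law}\label{sec:ref}

Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ centered variables with the two values $1\pm\sqrt{3/2}$. Since $\zeta_1^2=2\zeta_1+1/2$, we have $\E[\zeta_1^2]=1/2$ and $\E[\zeta_1^3]=1$. Take $Z$, $(\zeta_i)$ and the data independent, and define
\[
\tilde F(x):=P\Big(\frac Z{\sqrt2}+\frac1{\sqrt n}\sum_{i=1}^n\zeta_iX_i\le x\Big),\qquad x\in\R^d.
\]
This smooth, non-random distribution function has the same first three moments as $S_n$. It takes the place of the Edgeworth expansion.

\begin{theorem}[Approximation of $S_n$]\label{thm:ref}
Under {\rm(A1)--(A4)}, $\sup_{x\in\R^d}|P(S_n\le x)-\tilde F(x)|\le CL^2/n$.
\end{theorem}

The corresponding expansions of the bootstrap distributions are given in Proposition \ref{prop:cond}.

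\subsection{Asymptotic expansion of coverage probability}\label{sec:cov}

For a matrix $V$ and a vector $y$, set
\[
B(V,y):=\frac1n\sum_{i=1}^n\E\big[\ip{X_i^{\otimes2},V}\,X_i\cdot y\big].
\]
For a smooth distribution function $G$ on $\R^d$ with positive density and $p\in(0,1)$, set
\[
\mathcal R(G,p):=\frac{B(\Psi,\Psi\one)}{2\sqrt n\,\partial_\one G(c\one)},\qquad\text{where }G(c\one)=p\text{ and }\Psi=\nabla^2G(c\one).
\]
Let $\Phi_\Sigma$ be the distribution function of $Z$. The correction in \eqref{koike}, written $\E[R_n(\alpha)]$ in \cite{Ko}, is $r_n^G(\alpha)=\mathcal R(\Phi_\Sigma,1-\alpha)$. Ours is $r_n(\alpha):=\mathcal R(\tilde F,1-\alpha)$.

\begin{theorem}[Expansion of the coverage probability]\label{thm:main}
Under {\rm(A1)--(A4)},
\[
\sup_{\eps<\alpha<1-\eps}\big|P(T_n\ge\hat c_{1-\alpha})-\{\alpha-r_n(\alpha)\}\big|\le C\Delta_n,\qquad
\sup_{\eps<\alpha<1-\eps}|r_n(\alpha)|\le\frac{CL}{\sqrt n}.
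\]
\end{theorem}

When $L\ge n^{1/3+\kappa}$, condition (A4) is void, so lattice data and two-point weights are covered. The next result shows that $\Delta_n$ is optimal up to the factor $(\log n)(\log L)^2$.

\begin{proposition}[Sharpness]\label{prop:lb}
Let $X_i\sim N(0,I_d)$, so that $r_n=r_n^G=0$, and let $w_1$ have a fixed law satisfying {\rm(A2)}. If $n\to\infty$, $\log d/\log n\to\infty$ and $\log^2d/n\to0$, then for every $\alpha\in(0,1)$,
\[
\frac n{\log^2d}\big\{P(T_n\ge\hat c_{1-\alpha})-\alpha\big\}\to\frac{\E[w_1^4]-1}2\,(1-\alpha)\log(1-\alpha)\{1+\log(1-\alpha)\}.
\]
\end{proposition}

By the Schwarz inequality, $1=\E[w_1(w_1^2-1)]^2\le\E[w_1^4]-1$. The limit is therefore negative for all $\alpha<1-e^{-1}$, whatever the weights.

If the Gaussian correction is kept, we still obtain a smaller remainder than in \eqref{koike}.

\begin{corollary}\label{cor:gauss}
Under {\rm(A1)--(A4)},
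\[
\sup_{\eps<\alpha<1-\eps}\big|P(T_n\ge\hat c_{1-\alpha})-\{\alpha-r^G_n(\alpha)\}\big|\le C\Big(\frac{L^{5/2}}n+\Delta_n\Big).
\]
\end{corollary}

Koike \cite[Corollary 2.2]{Ko} found that the correction is negligible for large $d$ if $\Sigma$ has equal diagonal entries and bounded eigenvalues. This blessing of dimensionality persists throughout the range (A3). For $d$ above a fixed power of $n$, it needs neither of the two conditions in full.

\begin{corollary}\label{cor:bless}
There is $a>0$, depending only on $\lambda$, with the following property. If {\rm(A1)--(A4)} hold, $d\ge n^{1/a}$ and the eigenvalues of $\Sigma$ are at most $b^2d^a$, then
$\sup_{\eps<\alpha<1-\eps}|P(T_n\ge\hat c_{1-\alpha})-\alpha|\le C\Delta_n$.
\end{corollary}

\begin{rmk}[Other weights]
Unlike \cite[Theorem 2.3]{Ko}, our results concern only the case $\E[w_1^3]=1$. Without third-moment matching, the coverage error itself can have exact order $\sqrt{\log^3d/n}$ \cite[Corollary 2.3]{Ko}.
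\end{rmk}

\begin{rmk}[Proof strategy]
We replace the bootstrap summands by the reference summands one at a time, conditionally on the data. Lemma \ref{lem:key} bounds the $r$-th derivatives of every hybrid by $O(L^{r/2})$. Since three moments match on average, the telescoping sum is a martingale plus $O(L^2/n)$. The same decomposition, applied to derivatives, shows that the coefficients of this martingale are nearly deterministic. This linearizes the bootstrap distribution function. We never expand in powers of $L\|n^{-1}\sum_iX_i^{\otimes2}-\Sigma\|_\infty$, which typically diverges when $L^3\gg n$.
\end{rmk}

\subsection{Double wild bootstrap}\label{sec:db}

The correction can be removed by Beran's prepivoting \cite{Be88}, in the form used in \cite[Section 2.3]{Ko}. Let $v_1,\dots,v_n$ be a further independent sample of i.i.d.\ weights. Put $X_i^*=w_i(X_i-\bar X)$, let $\bar X^*$ be their average, and set $S_n^{**}=n^{-1/2}\sum_iv_i(X_i^*-\bar X^*)$. With $P^{**}$ denoting probability given the data and $(w_i)$, define
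\[
\hat F_1(t):=P^*(S_n^*\le t\one),\qquad\hat F_2(t):=P^{**}(S_n^{**}\le t\one).
\]
Let $\hat\beta_\alpha$ be the $(1-\alpha)$-quantile of $\hat F_2(T_n^*)$ under $P^*$.

\begin{theorem}[Accuracy of the double bootstrap]\label{thm:db}
Assume {\rm(A1)--(A4)}, and suppose that $v_1$ satisfies the conditions imposed on $w_1$. Then
\[
\sup_{\eps<\alpha<1-\eps}\big|P(\hat F_1(T_n)\ge\hat\beta_\alpha)-\alpha\big|\le C\Delta_n.
\]
\end{theorem}

The bound in \cite[Theorem 2.4]{Ko} is $C(\varsigma_d/\sigma_*)^4L^3(\log n)/n$.

\section{Proofs for Section \ref{sec:ref}}\label{sec:pf1}

By scaling we take $b=1$, so that $\E e^{|X_{ij}|}\le2$ and $\|\Sigma_i\|_\infty\le2$. We may assume $\kappa\le1/15$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\lambda,b_w,\kappa,\eps$ and on fixed indices such as orders of derivatives, and $n$ is large. Put
\[
\ell=\sqrt L,\quad\eta=L^2/n,\quad M=\log^2n,\quad\theta=n^{-\kappa/2},\quad K=\lceil200/\kappa\rceil,\quad\beta_0=n^{1/2-\kappa}.
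\]
Let $\beta=\beta_0$ if $L\ge n^{1/3+\kappa}$, and $\beta=n^2$ otherwise. In the second case the Stein kernels exist and $L\le n^{2/5}$. In both cases, for every fixed $r$,
\begin{equation}\label{param}
\ell/\beta\le\ell/\beta_0\le\theta,\qquad\theta^K\le n^{-100},\qquad n^{\kappa/2}\ell/\beta\le\eta,\qquad M^r\ell/\sqrt n\lesssim n^{-1/5}\le\theta.
\end{equation}
``With high probability'' (w.h.p.) means outside an event of probability $O(n^{-10})$. Each exceptional event introduced below has probability $O(n^{-50})$, and no argument combines more than $O(n^3)$ of them.

Fix an odd $C^1$ function $\vartheta$ with $\vartheta(x)=x$ on $[-M,M]$, $0\le\vartheta'\le1$ and $|\vartheta|\le2M$. Set
\[
Y_{ij}=\vartheta(X_{ij})-\E\vartheta(X_{ij}),\qquad\Gamma_i=\E[Y_i^{\otimes2}].
\]
Then $|X_{ij}-Y_{ij}|\le|X_{ij}|1_{\{|X_{ij}|>M\}}+O(e^{-M/2})$. By H\"older's inequality, mixed moments of $X_i$ and $Y_i$ of any fixed order differ by $O(e^{-M/2})$.

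\subsection{Derivative bounds via approximate integration by parts}

Write $D_j=\sum_k\Sigma_{jk}\partial_k$.

\begin{definition}
A random vector $W$ is \emph{regular} if there are measures $\mu_0,\mu_1,\mu_2$ on $\R^d$, of total masses $O(\ell)$, $O(\theta)$ and $O(\theta/\beta)$, such that
\begin{equation}\label{reg}
|\E D_jg(W)|\le\sum_{r=0}^2\int\|\nabla^rg\|_1\,d\mu_r\qquad\text{for all }j\text{ and all }g\in C_b^2.
\end{equation}
\end{definition}

Translates of regular vectors are regular. A sufficient condition is that, for a random vector $A$, a random matrix $T$ and a constant $0<c\lesssim1$,
\begin{equation}\label{suff}
\E[A_jg(W)]=\sum_l\E[T_{jl}\partial_lg(W)]\ \text{ for all }j,g,\qquad\E\|A\|_\infty\lesssim\ell,\qquad\E\|cT-\Sigma\|_\infty\lesssim\theta.
\end{equation}
Indeed, take $\mu_0=c\E[\|A\|_\infty;W\in\cdot\,]$, $\mu_1=\E[\|cT-\Sigma\|_\infty;W\in\cdot\,]$ and $\mu_2=0$. In particular, a Gaussian vector with $\|c\Cov[W]-\Sigma\|_\infty\lesssim\theta$ for some $1\le c\lesssim1$ is regular.

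For $\beta'\in\{\beta_0,\beta\}$ define
\[
h(x)=\exp\Big(-\sum_je^{\beta x_j}\Big),\qquad\pi_j(x)=\frac{e^{\beta'x_j}}{\sum_ke^{\beta'x_k}},\qquad\Ent_{\beta'}(x)=-\log\sum_j\pi_j(x)^2.
\]
Note that $\max_j\pi_j\ge e^{-\Ent_{\beta'}}$, and that $h(x)=P(x+\mathcal G/\beta\le0)$ for a vector $\mathcal G$ of independent standard Gumbel variables.

\begin{lemma}\label{lem:key}
Let $W=W_0+W_1+\dots+W_K$ have independent terms, with $W_1,\dots,W_K$ regular. Put $G(x)=\E h(W-x)$. Then, uniformly in $x$:
\begin{itemize}
\item[\rm(a)] $\|\nabla^rG(x)\|_1\lesssim\ell^r$ for $r\le7$;
\item[\rm(b)] $P(\Ent_{\beta'}(W-x)\ge M/4)\lesssim n^{-100}$ for $\beta'\in\{\beta_0,\beta\}$;
\item[\rm(c)] $|P(W\le x)-G(x)|\lesssim M\ell/\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
By conditioning we may take $W_0=0$. Write $\mathcal P_kg(x)=\E g(x+W_1+\dots+W_k)$.

(a) For $A\subset\{1,\dots,d\}$ let $\omega_A(x)=h(x)\prod_{j\in A}\beta e^{\beta x_j}$. For disjoint sets $I,J$ let
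\[
g_{I,J}(x)=\int_{(0,\infty)^J}\omega_{I\cup J}(x-\Sigma u)\,du,\qquad g_J=g_{\emptyset,J},
\]
where $u$ is extended by zero outside $J$. In particular $g_\emptyset=h$. Consider the cones
\[
\mathcal C_J=\{z+\Sigma u:\ z\le0,\ z_J=0,\ u\in(0,\infty)^J\}.
\]
They are disjoint. In fact, if $z+\Sigma u=z'+\Sigma u'$ are two such representations, then $(u-u')^\top\Sigma(u-u')=u\cdot z'+u'\cdot z\le0$, so $u=u'$. Conditioning on the coordinates in $J$ and substituting $(x+\mathcal G/\beta)_J=\Sigma_{JJ}u$ gives $P(x+\mathcal G/\beta\in\mathcal C_J)=\det(\Sigma_{JJ})g_J(x)$. Since $\det\Sigma_{JJ}\ge\sigma_*^{2|J|}$, we get $\sum_{|J|\le p}g_J\lesssim1$ for fixed $p$. Moreover, for $|A|$ bounded,
\[
\|\nabla^s\omega_A(x)\|_1\lesssim\beta^s\Big(1+\sum_je^{\beta x_j}\Big)^s\omega_A(x)\lesssim\beta^s\omega_A(x-\one/\beta).
\]
This justifies differentiating under the integral. It also shows that
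\[
N_k(s,p):=\sup_x\sum_{|J|\le p}\|\nabla^s\mathcal P_kg_J(x)\|_1
\]
satisfies $N_0(s,p)\lesssim\beta^s$ and $N_k(0,p)\lesssim1$.

Direct differentiation and the fundamental theorem of calculus in $u_j$ give
\begin{equation}\label{ident}
\partial_lg_{I,J}=-g_{I\cup\{l\},J}\quad(l\notin I\cup J),\qquad g_{I,J}=D_jg_{I\setminus\{j\},J\cup\{j\}}\quad(j\in I).
\end{equation}
For $y\in\R^d$ and $|A|$ bounded, the identity $\Sigma_{AA}y_A=(\Sigma y)_A-\Sigma_{AA^c}y_{A^c}$ yields
$\|y\|_1\lesssim\sum_{l\notin A}|y_l|+\sum_{j\in A}|(\Sigma y)_j|$.
Taking $A=I\cup J$, we obtain for $r\ge1$
\[
\|\nabla^r\mathcal P_kg_{I,J}\|_1\lesssim\sum_{l\notin I\cup J}\|\nabla^{r-1}\mathcal P_kg_{I\cup\{l\},J}\|_1+\sum_{j\in I\cup J}\|D_j\nabla^{r-1}\mathcal P_kg_{I,J}\|_1.
\]
Start from $(r,I)=(s,\emptyset)$ with $s\ge1$ and iterate this inequality on its first sum. When $r=0$ is reached, apply the second identity in \eqref{ident} with $j=\min I$. This bounds $\sum_{|J|\le p}\|\nabla^s\mathcal P_kg_J(x)\|_1$ by a constant times a sum of terms $|D_j\mathcal P_kg(x)|$. Here $g$ is a partial derivative of order $s-1$ of some $g_{J'}$ with $|J'|\le p+1$, and $j$ lies in $J'$ or is one of the indices of differentiation. Each $g$ therefore occurs a bounded number of times.

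Apply \eqref{reg} for $W_k$ to $\mathcal P_{k-1}g(x+\cdot)$. The measures do not depend on $j$ or $g$, so we may sum under the integrals:
\[
N_k(s,p)\lesssim\ell N_{k-1}(s-1,p+1)+\theta N_{k-1}(s,p+1)+\frac\theta\beta N_{k-1}(s+1,p+1).
\]
Since $\ell\le\theta\beta$, induction on $k$ gives $N_k(s,p)\lesssim\ell^s+\theta^k\beta^s$ for all fixed $k,s,p$. Take $k=K$ and $p=0$, and note that $\theta^K\beta^7\le1$.

(b) Write $\Ent=\Ent_{\beta'}$, $a=\sigma_*^2/32$ and $\chi(t)=(1+e^{-a(t-M/4)})^{-1}$. Then $0\le\chi'\le a\chi$ and $|\chi''|\le a^2\chi$. We also have $\|\nabla\Ent\|_1\le4\beta'$, $\|\nabla^2\Ent\|_1\lesssim\beta'^2$ and
\[
\sum_jD_j\pi_j=\frac{\beta'}2\sum_{j,l}\pi_j\pi_l(\Sigma_{jj}+\Sigma_{ll}-2\Sigma_{jl})\ge32a\beta'(1-e^{-\Ent}).
\]
Put $\varphi_j=\pi_j\chi(\Ent)$. Using $|D_j\Ent|\le8\beta'$ and separating the cases $\Ent\ge1$ and $\Ent<1$, we find
\[
\sum_jD_j\varphi_j\ge8a\beta'\{\chi(\Ent)-2\chi(1)\},\qquad\sum_j\|\nabla^r\varphi_j\|_1\lesssim\beta'^r\chi(\Ent)\quad(r\le2).
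\]
Let $m_k=\sup_x\mathcal P_k[\chi(\Ent)](x)$. Applying \eqref{reg} to $\mathcal P_{k-1}\varphi_j(x+\cdot)$ and summing over $j$ gives $m_k\lesssim\chi(1)+\theta m_{k-1}$. Hence $m_K\lesssim e^{-aM/4}+\theta^K\lesssim n^{-100}$. This proves (b) because $\chi(M/4)=1/2$.

(c) If $y\le0$ and $\Ent_\beta(y)<M/4$, then $\sum_je^{\beta y_j}\le e^{M/4}$, so $h(y-M\one/\beta)\ge1-e^{-3M/4}$. If $y^\vee>0$, then $h(y+M\one/\beta)\le\exp(-e^M)$. By (b), $P(W\le x)$ thus lies between $G(x-M\one/\beta)$ and $G(x+M\one/\beta)$, up to $O(n^{-100})$. Now use (a) with $r=1$.
\end{proof}

When $L\gg M$, many entries of the data may exceed $M$. The next lemma shows that they do not affect the maximum.

\begin{lemma}\label{lem:trunc}
Let $(U,c_1,\dots,c_n)$ be independent of the data, with $U\in\R^d$ and $|c_i|\lesssim1$. Put $W=U+n^{-1/2}\sum_ic_iX_i$ and $W'=U+n^{-1/2}\sum_ic_iY_i$. Then
\[
P(|W^\vee-W'^\vee|>n^{-100})\lesssim n^{-100}+P(\Ent_{\beta_0}(W')\ge M/4).
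\]
\end{lemma}

\begin{proof}
Call $j$ \emph{affected} if $\max_i|X_{ij}|>M$. For all other $j$ we have $|W_j-W'_j|\le n^{-100}$. Put $a_{ij}=e^{|X_{ij}|/2}1_{\{|X_{ij}|>M\}}$, so that $\E a_{ij}\le2e^{-M/2}$. With $\beta'=\beta_0$,
\[
\Theta:=\sum_{j\text{ affected}}\pi_j(W')e^{\beta_0|W_j-W_j'|}\le2\sum_{\emptyset\ne A\subset\{1,\dots,n\}}\sum_j\pi_j(W')\prod_{i\in A}a_{ij}.
\]
Deleting from $W'$ the summands indexed by $A$ changes each $\pi_j$ by a factor of at most $2^{|A|}$, because $\beta_0M/\sqrt n\to0$. The resulting weights sum to one and are independent of $(X_i)_{i\in A}$. Hence
$\E\Theta\le2\{(1+4e^{-M/2})^n-1\}\lesssim ne^{-M/2}$,
and $P(\Theta\ge e^{-M/4})\lesssim n^{-100}$. If $\Theta<e^{-M/4}$ and $\Ent_{\beta_0}(W')<M/4$, then $\Theta<\max_j\pi_j(W')$. In that case every affected $j$ satisfies $W'_j+|W_j-W_j'|<W'^\vee$, and the claim follows.
\end{proof}

From now on, $F$ denotes the distribution function of $Z/\sqrt2+n^{-1/2}\sum_i\zeta_iY_i$. The vector $Z/\sqrt2$ is a sum of $K$ independent regular vectors. Lemmas \ref{lem:key}(b), \ref{lem:trunc} and \ref{lem:gauss}(c) therefore give
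\begin{equation}\label{FF}
\sup_x|\tilde F(x)-F(x)|\lesssim n^{-99}.
\end{equation}

\subsection{A conditional expansion and the proof of Theorem \ref{thm:ref}}

We treat the statistic and both bootstrap levels together. For $k=0,1,2$, respectively, let
\[
S^{(k)}=S_n,\ S_n^*,\ S_n^{**};\qquad Y_i^{(k)}=Y_i,\ w_iY_i,\ v_iw_iY_i;\qquad P_k=P,\ P^*,\ P^{**},
\]
and let $\E_k$ be the expectation under $P_k$. Level $2$ is needed only for Theorem \ref{thm:db}. The first three moments of $Y_i^{(k)}$ do not depend on $k$. Set
\[
\Xi_k=\frac1{\sqrt n}\sum_{i=1}^n\big\{(Y_i^{(k)})^{\otimes2}-\Gamma_i\big\},\qquad\Xi_{-1}=0.
\]

\begin{proposition}\label{prop:cond}
Let $V$ be a non-random matrix with $s:=\|V\|_1\lesssim\ell(\log n)/\sqrt n$, and put $\delta=\sqrt\eta+s\ell$. For each $k$ and each $x\in\R^d$, w.h.p.,
\begin{align*}
P_k\big(S^{(k)}+\ip{\Xi_k,V}\one\le x\big)&=F(x)+B(V,\nabla^2F(x)\one)\\
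&\quad+\Big\langle\Xi_{k-1},\frac{\nabla^2F(x)}{2\sqrt n}-\partial_\one F(x)V\Big\rangle+O(\delta^2\log n).
\end{align*}
For $k=0$ the error is $O(\delta^2)$.
\end{proposition}

Theorem \ref{thm:ref} follows from the case $k=0$, $V=0$ and \eqref{FF}.

\begin{proof}
Note that $\delta\lesssim1$ by (A3).

\smallskip\noindent\textbf{Step 1} (Summands and groups).
Let $U_i=\ip{(Y_i^{(k)})^{\otimes2}-\Gamma_i,V}$ and $\xi_i=Y_i^{(k)}+U_i\one$. Then $|U_i|\lesssim M^2s$ and $\|\xi_i\|_\infty\lesssim M$. By Minkowski's inequality, every fixed $L^q$ norm of $U_i$ is $O(s)$.

To describe the centering, let $\bar Y$ be the average of the $Y_i$ and put
\[
(e_i,b_i)=(0,0),\quad(w_i,\bar Y),\quad\Big(v_i,\ w_i\bar Y+\frac1n\sum_jw_j(Y_j-\bar Y)\Big)
\]
for $k=0,1,2$. Let $\xi_i^t=\xi_i-te_ib_i$ for $t\in[0,1]$. Then $n^{-1/2}\sum_i\xi_i^1$ is the vector $S^{(k)}+\ip{\Xi_k,V}\one$ with $Y_i$ substituted for $X_i$ in $S^{(k)}$. For $k\ge1$,
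\begin{equation}\label{form}
\xi_i^t-\E_k\xi_i^t=e_iy_i+(e_i^2-1)\rho_i\one,\qquad y_i=Y_i^{(k-1)}-tb_i,\quad\rho_i=\ip{(Y_i^{(k-1)})^{\otimes2},V},
\end{equation}
and $y_i,\rho_i$ are constants under $P_k$.

Assign each $i$ independently and uniformly to one of $m=2K$ groups. By Hoeffding's inequality, some assignment satisfies $\|(m/n)\sum_{i\in\mathcal I}\Sigma_i-\Sigma\|_\infty\lesssim\ell/\sqrt n$ for every group $\mathcal I$. Fix it, and relabel so that the groups are consecutive intervals. For $k\ge1$, let $\mathcal E$ be the event that, for all groups,
\begin{gather*}
\Big\|\frac mn\sum_{i\in\mathcal I}(Y_i^{(k-1)})^{\otimes2}-\Sigma\Big\|_\infty\le\frac{CM^2\ell}{\sqrt n},\\
\max_i\|b_i\|_\infty\le\frac{C\ell}{\sqrt n},\qquad\Big\|\frac1n\sum_ib_i\otimes Y_i^{(k-1)}\Big\|_\infty\le\frac{CL}n.
\end{gather*}
Hoeffding's inequality, and Bernstein's inequality for the averages of $Y_i$, $w_iY_i$ and $w_i^2Y_i$, give $P(\mathcal E^c)\lesssim n^{-100}$ for large $C$. For $k=0$, let $\mathcal E$ be the sure event.

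\smallskip\noindent\textbf{Step 2} (Regularity).
We show that, on $\mathcal E$, each group sum $W=n^{-1/2}\sum_{i\in\mathcal I}\xi_i^t$ is regular under $P_k$. In this step we center the summands, which only translates $W$. By Step 1 and \eqref{param}, the covariance matrix $\Gamma$ of $W$ under $P_k$ satisfies $\|m\Gamma-\Sigma\|_\infty\lesssim\theta$.

Suppose $\beta=\beta_0$. Bernstein's inequality gives $\E_k\|W\|_\infty\lesssim\ell$. Expanding $g(W)$ and $\nabla g(W)$ around $W-\xi_i^t/\sqrt n$ for each $i$ gives
\[
\Big|\E_k[W_jg(W)]-\sum_l\Gamma_{jl}\E_k\partial_lg(W)\Big|\lesssim\frac{M^3}{n^{3/2}}\sum_{i\in\mathcal I}\int_0^1\E_k\|\nabla^2g(W-z\xi_i^t/\sqrt n)\|_1\,dz.
\]
Since $M^3/\sqrt n\lesssim\theta/\beta_0$, this proves \eqref{reg}.

Suppose $\beta=n^2$. We verify \eqref{suff} with $c=m$. If $k\ge1$, let $\tau$ be the kernel of $e_i$ and take
\[
A=\frac1{\sqrt n}\sum_{i\in\mathcal I}e_iy_i,\qquad T=\frac1n\sum_{i\in\mathcal I}\tau(e_i)\,y_i(y_i+2e_i\rho_i\one)^\top.
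\]
The identity follows from \eqref{form}. The two bounds follow from Hoeffding's inequality, $\E\tau(e_i)=1$ and $|\rho_i|\lesssim M^2s$.

If $k=0$, then $\xi_i=\varphi_i(X_i)$ with $\varphi_i\in C^1_b$ and $\sum_{l'}\sup|\partial_{l'}\varphi_{il}|\lesssim1+Ms\lesssim1$ for every $l$. Take
\[
A=\frac1{\sqrt n}\sum_{i\in\mathcal I}X_i,\qquad T_{jl}=\frac1n\sum_{i\in\mathcal I}\sum_{l'}\tau_{i,jl'}(X_i)\,\partial_{l'}\varphi_{il}(X_i).
\]
The $i$-th term of $nT_{jl}$ has bounded $\psi_{1/2}$ norm and mean $\E[X_{ij}\xi_{il}]=\Sigma_{i,jl}+O(\theta)$. Lemma \ref{lem:conc}(c) gives $\E\|A\|_\infty\lesssim\ell$ and $\E\|T-\E T\|_\infty\lesssim\ell/\sqrt n+L^2/n\lesssim\theta$, where we used $L\le n^{2/5}$.

\smallskip\noindent\textbf{Step 3} (Truncation, smoothing and centering).
Let $G^t(x)=\E_kh(n^{-1/2}\sum_i\xi_i^t-x)$. We can write $S^{(k)}=n^{-1/2}\sum_ic_iX_i$ with bounded $c_i$ independent of the data. Adding a multiple of $\one$ changes neither $\Ent_{\beta_0}$ nor the difference of two maxima. By Step 2 and Lemmas \ref{lem:key}(b) and \ref{lem:trunc}, truncation therefore changes $(S^{(k)}+\ip{\Xi_k,V}\one-x)^\vee$ by at most $n^{-100}$, outside an event of probability $O(n^{-100})$. By Markov's inequality this event has $P_k$-probability at most $n^{-50}$ w.h.p. Now Lemma \ref{lem:key}(a),(c) and \eqref{param} show that the probability in the proposition equals $G^1(x)+O(\eta)$ w.h.p.

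We claim that $G^1-G^0=O(\delta^2)$ on $\mathcal E$. Let $k\ge1$, denote the left side of \eqref{form} by $\bar\xi_i$, and define $G^{t,i}$ as $G^t$ without the $i$-th summand. Lemma \ref{lem:key}(a) applies to both functions, and
\[
\partial_tG^t(x)=\frac1{\sqrt n}\sum_i\E_k\big[e_i\,b_i\cdot\nabla G^{t,i}(x-\xi_i^t/\sqrt n)\big].
\]
Expand to second order in $\bar\xi_i$ around $x_i:=x-\E_k\xi_i^t/\sqrt n$. In $\|\cdot\|_1$ we have $\nabla^2G^{t,i}(x_i)=\nabla^2G^t(x)+O(M^2\ell^4/n)$ and $\nabla^3G^{t,i}(x_i)=\nabla^3G^t(x)+O(M\ell^4/\sqrt n)$. Hence
\begin{align*}
\partial_tG^t&=-\Big\langle\frac1n\sum_ib_i\otimes(y_i+\rho_i\one),\nabla^2G^t\Big\rangle\\
&\quad+\frac1{2\sqrt n}\Big\langle\frac1n\sum_ib_i\otimes\E_k[e_i\bar\xi_i^{\otimes2}],\nabla^3G^t\Big\rangle+O\Big(\frac{M^3\ell^5}{n^{3/2}}\Big).
\end{align*}
On $\mathcal E$ we have $n^{-1}\sum_i|\rho_i|\lesssim s$ and $\max_jn^{-1}\sum_i\E_k\bar\xi_{ij}^2\lesssim1$. The entries of the two averaged arrays are thus $O(L/n+s\ell/\sqrt n)$ and $O(\ell/\sqrt n)$. This proves the claim. It remains to expand $G^0(x)$.

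\smallskip\noindent\textbf{Step 4} (Reference summands).
Put $a_i=\E[\ip{X_i^{\otimes2},V}X_i]$ and $\nu_i=\E\ip{X_i^{\otimes2},V}^2\lesssim s^2$, and let $a,\nu$ be their averages. Let $Z_i$ be centered Gaussian with covariance
\[
\tfrac12\Sigma_i+a_i\one^\top+\one a_i^\top+4\nu_i\one\one^\top=\tfrac14\Sigma_i+\E\big(\tfrac12X_i+2\ip{X_i^{\otimes2},V}\one\big)^{\otimes2}.
\]
Let $\tilde\xi_i=Z_i+\zeta_iY_i'$, where $Y_i'$ is a copy of $Y_i$. All these variables are mutually independent and independent of the data and the weights. Entrywise,
\begin{equation}\label{match}
\E\xi_i^{\otimes2}-\E\tilde\xi_i^{\otimes2}=O(s^2+e^{-M/2}),\qquad\E\xi_i^{\otimes3}-\E\tilde\xi_i^{\otimes3}=O(s).
\end{equation}
The group sums $n^{-1/2}\sum_{i\in\mathcal I}Z_i$ are regular, by \eqref{suff} with $c=2m$.

For $z\in[0,1]$, define $F^z$ as $F$, but with Gaussian covariance $\Sigma/2+z(a\one^\top+\one a^\top+4\nu\one\one^\top)$. This matrix dominates $\Sigma/4$. We have $F^0=F$, and $F^1$ is the distribution function of $n^{-1/2}\sum_i\tilde\xi_i$. The heat equation gives
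\[
\partial_zF^z=(\partial_a\partial_\one+2\nu\partial_\one^2)F^z.
\]
Since $a\cdot y=B(V,y)$, the Schwarz inequality gives $a^\top\Sigma^{-1}a\le\nu\lesssim s^2$. By Lemma \ref{lem:gauss}(c), $\|\nabla^q\partial_z^jF^z\|_1\lesssim\ell^q(s\ell)^j$ for $j=1,2$. Therefore
\begin{equation}\label{F1}
F^1=F+B(V,\nabla^2F\,\one)+O(\delta^2),\qquad\|\nabla^q(F^1-F)\|_1\lesssim\ell^q\delta.
\end{equation}

\smallskip\noindent\textbf{Step 5} (Martingale decomposition).
Define
\[
G_i(x)=\E_kh\Big(n^{-1/2}\sum_{j\le i}\xi_j+n^{-1/2}\sum_{j>i}\tilde\xi_j-x\Big),
\]
and let $H_i$ be the same function without the $i$-th summand. Then $G_n=G^0$, and $\sup|G_0-F^1|\lesssim M\ell/\beta\lesssim\eta$ by Lemma \ref{lem:key}(c). Both $G_0$ and $F^1$ satisfy Lemma \ref{lem:gauss}(c). The interpolation inequality \eqref{LK} with $J=\lceil16/\kappa\rceil$ and \eqref{param} thus give
\begin{equation}\label{G0}
|\partial_y^q(G_0-F^1)|\lesssim(\ell\|y\|_\infty)^q(M\ell/\beta)^{1-2/J}\lesssim(\ell\|y\|_\infty)^q\eta/M^2\qquad(q=1,2).
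\end{equation}

Let $\mathcal D_i$ be trivial, $\sigma(X_i)$ or $\sigma(X_i,w_i)$ for $k=0,1,2$. The function $H_i$ depends only on $\mathcal D_1,\dots,\mathcal D_{i-1}$. At least $K$ whole groups lie on one side of $i$. So Lemma \ref{lem:key}(a) gives $\sup\|\nabla^rH_i\|_1\le C\ell^r$ for $r\le7$ on $\mathcal E$. In the martingales below, we multiply the $i$-th increment by the indicator that $H_i$ obeys these bounds. This indicator is predictable and equals one on $\mathcal E$.

Put $A_{i,r}=\E_k\xi_i^{\otimes r}-\E\xi_i^{\otimes r}$. We claim that, on $\mathcal E$ and for $q=0,1,2$,
\begin{equation}\label{incr}
\nabla^q(G_i-G_{i-1})(x)=\sum_{r=1}^4\frac{(-1)^r}{r!\,n^{r/2}}\ip{A_{i,r},\nabla^{r+q}H_i(x)}+O(\ell^q\delta^2/n)
\end{equation}
in $\|\cdot\|_1$. Regard $g=\ell^{-q}\nabla^qH_i$ as fixed. Taylor's formula of order four, applied to $\E_kg(x-\xi_i/\sqrt n)-\E g(x-\xi_i/\sqrt n)$, produces the sum, with remainder $O((M\ell/\sqrt n)^5)=O(\eta/n)$. Moreover, for $\xi\in\{\xi_i,\tilde\xi_i\}$,
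\begin{equation}\label{taylor}
\E g(x-\xi/\sqrt n)=g(x)+\frac{\ip{\E\xi^{\otimes2},\nabla^2g(x)}}{2n}-\frac{\ip{\E\xi^{\otimes3},\nabla^3g(x)}}{6n^{3/2}}+O(\eta/n).
\end{equation}
For $\xi_i$ this is the same Taylor formula, because the entries of $\E\xi_i^{\otimes4}$ are bounded. For $\tilde\xi_i$, the heat equation first gives $\E g(\cdot-Z_i/\sqrt n)=g+\ip{\Cov[Z_i],\nabla^2g}/(2n)+O(\eta/n)$. We then expand these two terms in $\zeta_iY_i'$, to orders four and two respectively. Combining \eqref{taylor} with \eqref{match} proves \eqref{incr}.

If $k=0$, all $A_{i,r}$ vanish, and summing \eqref{incr} with $q=0$ completes the proof.

Let $k\ge1$. The entries of $A_{i,r}$ are centered, $\mathcal D_i$-measurable, $O(M^r)$, and bounded in $L^2$. Those of $A_{i,1}=(\E_kU_i)\one$ are even $O(M^2s)$, and $O(s)$ in $L^2$. Hence the $r$-th term of \eqref{incr} is a martingale difference. Its $\|\cdot\|_1$-norm has conditional root mean square $O(\ell^q\delta/\sqrt n)$ for $r\le2$ and $O(\ell^q(L/n)^{3/2})$ for $r=3,4$. It is bounded by $O(M^4)$ times the same quantities.

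Let $\|\cdot\|_\circ\le\|\cdot\|_1$ be any fixed Hilbertian seminorm. By Lemma \ref{lem:conc}(a), w.h.p.\ the partial sums of these terms have seminorm $O(\ell^q\delta\sqrt{\log n})$ for $r\le2$ and $O(\ell^q\eta)$ for $r=3,4$. Also, $\|\nabla^q(H_i-G_{i-1})\|_1\lesssim\ell^qL/n$ by \eqref{taylor}. We conclude that, w.h.p.,
\begin{gather}
\|\nabla^q(H_i-G_0)(x)\|_\circ\lesssim\ell^q\delta\sqrt{\log n}\qquad(q=1,2),\label{first}\\
G_n(x)-G_0(x)=\sum_{i=1}^n\sum_{q=1}^2\frac{(-1)^q}{q!\,n^{q/2}}\ip{A_{i,q},\nabla^qH_i(x)}+O(\delta^2).\label{second}
\end{gather}

\smallskip\noindent\textbf{Step 6} (Replacing $H_i$ by $F$).
For $q=1,2$, consider the martingale differences
\[
d_i=n^{-q/2}\ip{A_{i,q},\nabla^q(H_i-F)(x)},\qquad H_i-F=(H_i-G_0)+(G_0-F^1)+(F^1-F).
\]
The map $\Lambda\mapsto n^{-q/2}(\E\ip{A_{i,q},\Lambda}^2)^{1/2}$ is a Hilbertian seminorm bounded by $C\delta n^{-1/2}\ell^{-q}\|\Lambda\|_1$. We bound the three pieces of $H_i-F$ by \eqref{first}, \eqref{G0} and \eqref{F1}. For the middle piece, note that $\ip{A_{i,1},\nabla}=(\E_kU_i)\partial_\one$, and that $\ip{A_{i,2},\nabla^2}$ is a difference of averages of $\partial_y^2$ with $\|y\|_\infty\lesssim M$. It follows that, w.h.p., the conditional root mean square of every $d_i$ is $O(\delta^2\sqrt{\log n/n})$.

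Since $\mathcal D_i$ is independent of $H_i$, we may repeat this argument conditionally on $\mathcal D_i$, with the seminorm $n^{-q/2}|\ip{A_{i,q},\Lambda}|$. This gives $\max_i|d_i|\lesssim M^2\delta^2\sqrt{\log n/n}$ w.h.p. By Lemma \ref{lem:conc}(b), $\sum_id_i=O(\delta^2\log n)$ w.h.p. So we may replace $H_i$ by $F$ in \eqref{second}.

The terms with $q=1$ then sum to $-\ip{\Xi_{k-1},V}\partial_\one F(x)$. For $q=2$, the matrix $A_{i,2}$ differs from $(Y_i^{(k-1)})^{\otimes2}-\Gamma_i$ by a centered matrix whose entries are $O(M^3s)$, and $O(s)$ in $L^2$. By Bernstein's inequality, these differences contribute $O(sL\sqrt{\log n/n})=O(\delta^2)$ w.h.p. What remains is $\ip{\Xi_{k-1},\nabla^2F(x)}/(2\sqrt n)$. Together with Step 3 and \eqref{F1}, this proves the proposition.
\end{proof}

\section{Proofs for Sections \ref{sec:cov} and \ref{sec:db}}\label{sec:pf2}

\subsection{Local bounds for the reference law}

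For $\gamma\in[0,1]$, let $F_\gamma$ be the distribution function of $\sqrt{1-\gamma^2/2}\,Z+\gamma n^{-1/2}\sum_i\zeta_iY_i$. Thus $F_0=\Phi_\Sigma$ and $F_1=F$. With $\sigma,Q,q$ as in Lemma \ref{lem:gauss}, we can write
\begin{equation}\label{mix}
F_\gamma(x)=\E Q(x-W),\qquad W=Z'+Z''+\gamma n^{-1/2}\sum_i\zeta_iY_i,
\end{equation}
where the terms are independent, $Z'\sim N(0,\Sigma/8)$, and $Z''$ is centered Gaussian with bounded variances.

\begin{lemma}\label{lem:local}
Suppose $F_\gamma(c\one)=p\in[\eps/4,1-\eps/4]$, and put $f=\partial_\one F_\gamma(c\one)$. Then $L^{-5}\le f\le C_0\ell$ for a constant $C_0$. Put $u=1+\log(C_0\ell/f)$, so that $u\lesssim\log L$ and $u^rf\lesssim\ell$ for fixed $r$. Then
\begin{align}
\|\nabla^rF_\gamma(x)\|_1&\lesssim(\ell u)^{r-1}f&&(r\ge1,\ \|x-c\one\|_\infty\le1/(\ell u)),\label{loc1}\\
\|\nabla^r\partial_\gamma F_\gamma(c\one)\|_1&\lesssim n^{-1/2}(\ell u)^{r+2}f&&(r\ge0).\label{loc2}
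\end{align}
If $a^\top\Sigma^{-1}a\le1$, both bounds hold for $\partial_aF_\gamma$ in place of $F_\gamma$, with an additional factor $\sqrt u$.
\end{lemma}

\begin{proof}
Write $Q_0=Q(c\one-W)$ and $q_0=q(c\one-W)$. Then $f=\E q_0\lesssim\ell$ and
\[
p(1-p)=\E[Q_0(1-Q_0)]+\Var[Q_0].
\]
The first term is $O(f)$ by Lemma \ref{lem:gauss}(a). For the second, tensorize the variance and apply the Gaussian Poincar\'e inequality to $Z'+Z''$. The Gaussian part contributes $O(\E q_0^2)$. By Lemma \ref{lem:gauss}(b) with parameter $10\log L$, deleting one of the other summands changes $Q_0$ by $O(Mn^{-1/2}(q_0+L^{-9}))$. Hence $1\lesssim M^2\ell(f+L^{-9})$. Since $M^2\ell\le L^{9/2}$, we get $f\ge L^{-5}$.

As $\ell e^{-u}\lesssim f$, taking expectations in Lemma \ref{lem:gauss}(b) proves \eqref{loc1}. By Gaussian integration by parts in $Z'$, applying $\partial_a$ amounts to inserting into the expectation a centered normal variable $N$ of variance at most $8$. The event $\{|N|\le6\sqrt u\}$ gives the stated bound. Its complement contributes $O(\ell^re^{-u})=O(\ell^{r-1}f)$ by Lemma \ref{lem:gauss}(a).

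Let $F_{\gamma,i}$ be $F_\gamma$ without the $i$-th summand. Since $M/\sqrt n=o(1/(\ell u))$, the same proof gives these bounds for $F_{\gamma,i}$. By the heat equation,
\[
\partial_\gamma F_\gamma(x)=-\frac\gamma2\ip{\Sigma,\nabla^2F_\gamma(x)}-\frac1{\sqrt n}\sum_i\E\big[\zeta_iY_i\cdot\nabla F_{\gamma,i}(x-\gamma\zeta_iY_i/\sqrt n)\big].
\]
Write $\Sigma=n^{-1}\sum_i\Sigma_i$ and expand both terms in $\zeta_iY_i$. The result is
\[
\frac\gamma{2n}\sum_i\ip{\Gamma_i-\Sigma_i,\nabla^2F_{\gamma,i}(x)}-\frac{\gamma^2}{2n^{3/2}}\sum_i\ip{\E Y_i^{\otimes3},\nabla^3F_{\gamma,i}(x)},
\]
plus an average of fourth derivatives of the $F_{\gamma,i}$ at distance $O(M/\sqrt n)$ from $x$, with coefficients $O(M^4/n)$ that do not depend on $x$. Applying $\nabla^r$ or $\partial_a\nabla^r$ gives \eqref{loc2} and its variant.
\end{proof}

\begin{lemma}\label{lem:R}
Let $R_\gamma(p)=\mathcal R(F_\gamma,p)$. Uniformly in $\gamma\in[0,1]$ and $p\in[\eps/4,1-\eps/4]$,
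\[
|R_\gamma(p)|\lesssim L/\sqrt n,\qquad|\partial_pR_\gamma(p)|\le1/2,\qquad|\partial_\gamma R_\gamma(p)|\lesssim L^{5/2}/n.
\]
Moreover, $r_n(\alpha)=R_1(1-\alpha)+O(1/n)$ for $\eps<\alpha<1-\eps$.
\end{lemma}

\begin{proof}
The Schwarz inequality gives
\begin{equation}\label{Bbound}
|B(V,y)|\lesssim\|V\|_1|\Sigma^{1/2}y|,\qquad|\Sigma^{1/2}y|=\sup\{a\cdot y:a^\top\Sigma^{-1}a\le1\}.
\end{equation}
By Lemma \ref{lem:local}, $\Psi=\nabla^2F_\gamma(c\one)$ satisfies $\|\Psi\|_1\lesssim\ell uf$ and $|\Sigma^{1/2}\Psi\one|\lesssim\sqrt uf$. Thus
\[
|R_\gamma(p)|\lesssim\ell u^{3/2}f/\sqrt n\lesssim L/\sqrt n.
\]
Regard $B(\Psi,\Psi\one)/(2\sqrt nf)$ as a function of $(c,\gamma)$. By the same lemma, differentiating one of its three factors in $c$ multiplies the bound by $O(\ell u)$. Differentiating in $\gamma$ multiplies it by $O((\ell u)^3/\sqrt n)$. Further, $\partial_pc=1/f$ and $|\partial_\gamma c|\lesssim(\ell u)^2/\sqrt n$. Consequently,
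\[
|\partial_pR_\gamma|\lesssim Lu^{5/2}/\sqrt n\lesssim(\log n)^{-1/2},\qquad|\partial_\gamma R_\gamma|\lesssim\ell^4u^{9/2}f/n\lesssim L^{5/2}/n.
\]

For the last claim, \eqref{FF} and $f\ge L^{-5}$ show that the values of $c$ for $\tilde F$ and $F$ differ by $O(L^5n^{-99})$. By \eqref{FF}, \eqref{LK} with $J=3$ and Lemma \ref{lem:gauss}(c), the derivatives $\partial_y^q$ $(q=1,2)$ of the two functions at these respective points differ by $O(n^{-30}\|y\|_\infty^q)$. Polarization extends this to mixed second derivatives. It remains to use $B(\Psi,\Psi\one)=n^{-1}\sum_i\E[(X_i^\top\Psi X_i)(X_i^\top\Psi\one)]$, $\E\|X_i\|_\infty^3\lesssim L^3$ and $f\ge L^{-5}$.
\end{proof}

\subsection{Cornish--Fisher expansion}

For $p\in[\eps/4,1-\eps/4]$, let $c_p,f,u,\Psi$ be the above quantities for $\gamma=1$, and put
\[
V_p=\frac{\Psi}{2\sqrt nf}.
\]
Then $\|V_p\|_1\lesssim\ell u/\sqrt n$ and $B(V_p,\Psi\one)=R_1(p)$. We state the expansion of the bootstrap quantiles on the probability scale, so that its error is not divided by $f$.

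\begin{lemma}\label{lem:cf}
For each such $p$ and $k=0,1$, w.h.p., $\hat F_{k+1}(c_p-\ip{\Xi_k,V_p})=p+O(\eta\log n)$.
\end{lemma}

\begin{proof}
For any fixed matrix $V$, Bernstein's inequality gives $|\ip{\Xi_k,V}|\lesssim\|V\|_1\sqrt{\log n}$ w.h.p. Hence $|\ip{\Xi_k,V_p}|\le\varrho:=C\ell u\sqrt{\log n/n}$ w.h.p. By (A3), $\ell u\varrho\to0$. For fixed $t$ with $|t-c_p|\le\varrho$, \eqref{loc1} gives, w.h.p.,
\begin{gather*}
|F(t\one)-p-f(t-c_p)|\lesssim\ell uf\varrho^2,\\
n^{-1/2}|\ip{\Xi_k,\nabla^2F(t\one)-\Psi}|\lesssim(\ell u)^2f\varrho\sqrt{\log n/n}.
\end{gather*}
Both bounds are $O((u^3f/\ell)\eta\log n)=O(\eta\log n)$. Proposition \ref{prop:cond} at level $k+1$ with $V=0$ now yields, w.h.p.,
\[
\hat F_{k+1}(t)=p+f\,\{t-c_p+\ip{\Xi_k,V_p}\}+O(\eta\log n).
\]
Apply this at $n+1$ equally spaced points of $[c_p-\varrho,c_p+\varrho]$. Since $\hat F_{k+1}$ is monotone and $f\varrho/n\lesssim1/n$, it then holds on the whole interval. Take $t=c_p-\ip{\Xi_k,V_p}$.
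\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:db}}

Write $T^{(0)}=T_n$, $T^{(1)}=T_n^*$ and $\Pi(p)=p+R_1(p)$. By Lemma \ref{lem:R}, $1/2\le\Pi'\le3/2$. Apply Proposition \ref{prop:cond} with $V=V_p$ and $x=c_p\one$. The term containing $\Xi_{k-1}$ vanishes, and $\delta\lesssim u\sqrt\eta$. So for $k=0,1$, w.h.p.,
\begin{equation}\label{pivot}
P_k\big(T^{(k)}\le c_p-\ip{\Xi_k,V_p}\big)=\Pi(p)+O(\Delta_n).
\end{equation}
Let $p\in[\eps/3,1-\eps/3]$ and $p_\pm=p\pm C\Delta_n$ with $C$ large; note that $\Delta_n\to0$ by (A3). Put $t_\pm=c_{p_\pm}-\ip{\Xi_k,V_{p_\pm}}$. By Lemma \ref{lem:cf}, $\hat F_{k+1}(t_-)<p\le\hat F_{k+1}(t_+)$ w.h.p., and then
\[
\{T^{(k)}\le t_-\}\subset\{\hat F_{k+1}(T^{(k)})<p\}\subset\{T^{(k)}\le t_+\}.
\]
By Markov's inequality, the exceptional event has $P_k$-probability at most $n^{-5}$, except with probability $O(n^{-5})$. Using \eqref{pivot} at $p_\pm$, we obtain
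\begin{equation}\label{final}
P_k\big(\hat F_{k+1}(T^{(k)})<p\big)=\Pi(p)+O(\Delta_n)
\end{equation}
with probability $1-O(n^{-5})$.

For $k=0$ this is a deterministic statement. Since $\{T_n\ge\hat c_p\}=\{\hat F_1(T_n)\ge p\}$, Theorem \ref{thm:main} follows from \eqref{final} and Lemma \ref{lem:R}.

For Theorem \ref{thm:db}, let $p_*$ solve $\Pi(p_*)=1-\alpha$, so that $p_*=1-\alpha+O(L/\sqrt n)$. Apply \eqref{final} with $k=1$ at $p_*\pm C'\Delta_n$, where $C'$ is large. This gives $|\hat\beta_\alpha-p_*|\le C'\Delta_n$ with probability $1-O(n^{-5})$. Applying \eqref{final} with $k=0$ at the same two points gives $P(\hat F_1(T_n)<\hat\beta_\alpha)=1-\alpha+O(\Delta_n)$. \qed

\subsection{Proofs of Corollaries \ref{cor:gauss} and \ref{cor:bless}}

Corollary \ref{cor:gauss} follows from Theorem \ref{thm:main} and Lemma \ref{lem:R}, because $r_n^G(\alpha)=R_0(1-\alpha)$.

For Corollary \ref{cor:bless}, use \eqref{mix} with $\gamma=1$ and put $t_0=(\sigma/2)\sqrt{\log d}$. The $W_j$ have bounded variances. By the Chebyshev and Markov inequalities, at least half of them exceed $-t_0$ with probability $1-O(1/\log d)$. Hence $F(t_0\one)\le\Phi(\sqrt{\log d})^{d/2}+O(1/\log d)$, which tends to zero. So $c_p\ge t_0$ for large $d$.

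Let $f_j(t)=\partial_jF(t\one)\ge0$. By Bernstein's inequality, there is $a'>0$ depending only on $\lambda$ such that
\[
f_j(c_p)\le\sigma^{-1}\E\phi((c_p-W_j)/\sigma)\lesssim\phi(t_0/(2\sigma))+P(W_j>t_0/2)\lesssim d^{-a'}.
\]
Since $f_j$ is non-negative on $\R$, we have $(f_j')^2\le2f_j\sup|f_j''|\lesssim\ell^3f_j$. Also $(\Psi\one)_j=f_j'(c_p)$ and $\|\Psi\one\|_1\lesssim L$. With $a=a'/20$, it follows that
\[
|\Sigma^{1/2}\Psi\one|^2\le d^a\|\Psi\one\|_1\|\Psi\one\|_\infty\lesssim L^{7/4}d^{-9a}\le n^{-8}.
\]
By \eqref{Bbound}, $R_1(p)=O(n^{-4})$. Theorem \ref{thm:main} and Lemma \ref{lem:R} complete the proof. \qed

\subsection{Proof of Proposition \ref{prop:lb}}

Put $D=\log d$ and $\nu=\E[w_1^4]-1$. The residuals $X_i-\bar X$ are independent of $T_n$, so
\begin{equation}\label{indep}
P(T_n\ge\hat c_{1-\alpha})=1-\E\Phi(\hat c_{1-\alpha})^d.
\end{equation}
Given the weights, $S_n^*\sim N(0,(1+\xi)I_d)$, where $1+\xi=n^{-1}\sum_i(w_i-\bar w)^2$. We have $\E\xi=-1/n$, $n\E\xi^2\to\nu$ and $P(|\xi|>z)\le Ce^{-cnz^2}$.

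Let $y$ range over a compact subset of $(0,\infty)$, and define $t$ by $\Phi(t)^d=e^{-y}$. Then $t^2\sim2D$. For $|z|\le1/2$ write $\Phi(t/\sqrt{1+z})^d=\exp(-e^{g(z)})$. The asymptotic expansion of Mills' ratio shows that $g'(0)\sim D$ and that $g',g'',g'''$ are $O(D)$. The function $\exp(-e^x)$ has bounded derivatives. Taylor's formula and $\E|\xi|^3=O(n^{-3/2})$ therefore give, uniformly in $y$,
\begin{equation}\label{anneal}
\E\hat F_1(t)=e^{-y}+\frac{\nu D^2}{2n}\{e^{-y}y(y-1)+o(1)\}.
\end{equation}

To bound the variance, form two bootstrap vectors $S',S''$ from the same data and independent weights. Given the weights, the pairs $(S_j',S_j'')$ are i.i.d.\ and bivariate normal. Outside an event of probability $O(e^{-cn})$, both variances are at most $1.05$ and the covariance is at most $0.05$. In that case $P(S_1'>t,S_1''>t)$ and $P(S_1'>t)P(S_1''>t)$ are both at most $e^{-t^2/1.1}$. The conditional probability of $\{S'\le t\one,S''\le t\one\}$ then differs from the product of its marginals by at most $de^{-t^2/1.1}$. Hence
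\[
\Var[\hat F_1(t)]\le de^{-t^2/1.1}+O(e^{-cn})=o(n^{-6}).
\]
Choose $t_\pm$ with $\E\hat F_1(t_\pm)=1-\alpha\pm n^{-2}$. By \eqref{anneal}, the corresponding values of $y$ tend to $y_0=-\log(1-\alpha)$, and
\[
1-\Phi(t_\pm)^d=\alpha+\frac{\nu D^2}{2n}\{(1-\alpha)y_0(y_0-1)+o(1)\}.
\]
Chebyshev's inequality gives $t_-\le\hat c_{1-\alpha}\le t_+$ with probability $1-o(n^{-2})$. The claim follows from \eqref{indep}. \qed

\appendix
\section{Technical tools}

The first bound in part (a) below is essentially that of Anderson, Hall and Titterington \cite{AHT98}; see also \cite[Lemma 2.2]{FK21}. Part (b) is the local version that we need.

\begin{lemma}\label{lem:gauss}
Let $\sigma=\sigma_*/\sqrt8$, $Q(x)=\prod_j\Phi(x_j/\sigma)$ and $q=\partial_\one Q=\|\nabla Q\|_1$.
\begin{itemize}
\item[\rm(a)] $\|\nabla^rQ\|_1\lesssim\ell^r$ and $Q(1-Q)\lesssim q$.
\item[\rm(b)] For $r\ge1$ and $1\le u\le L$, $\|\nabla^rQ\|_1\lesssim(\ell u)^{r-1}(q+\ell e^{-u})$. Moreover, $q+\ell e^{-u}$ changes by a bounded factor under shifts $y$ with $\|y\|_\infty\lesssim1/(\ell u)$.
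\item[\rm(c)] If $G$ is the distribution function of a vector with an independent $N(0,\Sigma/4)$ component, then $\|\partial_a^j\nabla^rG\|_1\lesssim(a^\top\Sigma^{-1}a)^{j/2}\ell^r$ for $j,r\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_j=x_j/\sigma$, $m_j=\phi(z_j)/\Phi(z_j)$, $m=\sum_jm_j$ and $\nu=-\log Q$. Then $q=Qm/\sigma$. Since $1-Q\le\sum_j\{1-\Phi(z_j)\}$ and $\Phi(1-\Phi)\lesssim\phi$, we have $Q(1-Q)\lesssim q$.

Grouping equal indices gives
\[
\|\nabla^rQ\|_1\lesssim Q\sum_{\substack{r_1+\dots+r_k=r\\r_1,\dots,r_k\ge1}}s_{r_1}\cdots s_{r_k},\qquad s_i:=\sum_j(1+|z_j|)^{i-1}m_j.
\]
The indices with $z_j>3\ell$ contribute $O(e^{-L})$ to $s_i$. All other indices satisfy $1+|z_j|\lesssim\ell+\sqrt\nu$, because $\Phi(z)\le e^{-z^2/2}$ for $z\le0$. Mills' inequality gives $m_j\lesssim(1+|z_j|)\{-\log\Phi(z_j)\}$. Therefore
\[
s_i\lesssim(\ell+\sqrt\nu)^{i-1}m+e^{-L},\qquad m\lesssim(\ell+\sqrt\nu)\nu+e^{-L}.
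\]
It follows that $\|\nabla^rQ\|_1\lesssim\ell^r(1+\nu)^{2r}e^{-\nu}\lesssim\ell^re^{-\nu/2}$. This proves (a), and also the inequality in (b) when $\nu>2u$. When $\nu\le2u$, bound one factor $s_i$ by $C\ell^{i-1}(m+e^{-L})$ and every other factor $s_i$ by $C\ell^iu$. The case $r=2$ shows that $\|\nabla\log(q+\ell e^{-u})\|_1\lesssim\ell u$, which completes (b).

For (c), write $G(x)=\E Q(x-Z'-W')$ with $Z'\sim N(0,\Sigma/8)$ independent of $W'$. Let $\nabla^r$ act on $Q$ and let $\partial_a^j$ act on the density of $Z'$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $(d_i)_{i\le n}$ be bounded martingale differences with values in a Hilbert space. Let $\mathcal V$ be the sum of the conditional expectations of $\|d_i\|^2$ given the past, and let $a,v,z>0$. The following hold with a universal constant $C$.
\begin{itemize}
\item[\rm(a)] If $\max_i\|d_i\|\le a$ and $\mathcal V\le v$ a.s., then $P(\max_k\|\sum_{i\le k}d_i\|>C(\sqrt{vz}+az))\le2e^{-z}$.
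\item[\rm(b)] In the real case, $P(|\sum_id_i|>C(\sqrt{vz}+az),\ \max_i|d_i|\le a,\ \mathcal V\le v)\le2e^{-z}$.
\item[\rm(c)] If $\xi_1,\dots,\xi_n$ are independent centered arrays with at most $d^2$ entries, each of $\psi_\rho$ norm at most one, where $\rho\in\{1/2,1\}$, then $\E\|\sum_i\xi_i\|_\infty\le C(\sqrt{nL}+L^{1/\rho})$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \cite[Theorem 3.4]{Pi94}. Part (b) is Freedman's inequality \cite[Theorem 4.1]{Fr75}, applied to the supermartingale differences $\min(\pm d_i,a)$. Part (c) is \cite[Lemma D.10]{Ko}.
\end{proof}

We also use the Landau--Kolmogorov inequality along lines: for $g\in C_b^J(\R)$ and $0<q<J$,
\begin{equation}\label{LK}
\sup|g^{(q)}|\le C_J(\sup|g|)^{1-q/J}(\sup|g^{(J)}|)^{q/J}.
\end{equation}

\begin{thebibliography}{99}\small
\bibitem{AHT98} N. H. Anderson, P. Hall and D. M. Titterington (1998). Edgeworth expansions in very-high-dimensional problems. \emph{J. Statist. Plann. Inference} 70, 1--18.
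\bibitem{Be88} R. Beran (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} 83, 687--697.
\bibitem{CCK13} V. Chernozhukov, D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
\bibitem{CCKK22} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.
\bibitem{CCKK26} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\bibitem{CCK23} V. Chernozhukov, D. Chetverikov and Y. Koike (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33, 2374--2425.
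\bibitem{Das26} D. Das (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.
\bibitem{DZ20} H. Deng and C.-H. Zhang (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48, 3643--3671.
\bibitem{FK21} X. Fang and Y. Koike (2021). High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} 31, 1660--1686.
\bibitem{Fr75} D. A. Freedman (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\bibitem{Ha92} P. Hall (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.
\bibitem{Gap26} \emph{High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap} (2026). arXiv:2612.39623.
\bibitem{JP27} M. Jirak and D. Peer (2027). Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355.
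\bibitem{Ko} Y. Koike (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006. Numbering refers to the version of March 2026.
\bibitem{LM26} M. E. Lopes and R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\bibitem{Na03} F. Nazarov (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, 169--187.
\bibitem{Pi94} I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem{SF26} F. Song and L. Feng (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.
\bibitem{Ta11} M. Talagrand (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.
\bibitem{Zh20} M. Zhilova (2020). Nonclassical Berry--Esseen inequalities and accuracy of the bootstrap. \emph{Ann. Statist.} 48, 1922--1939.
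\end{thebibliography}

\end{document}
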